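# The slender 2-link swimmer in three dimensions: optimal costs and two-frequency gaits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal time and minimal power problems for the three-dimensional 2-link swimmer are solved to second order in the limit of vanishing torsional drag. The links have equal lengths, obey Resistive Force Theory with $0<C_\parallel<C_\perp$, and may fold onto each other. An explicit two-term expansion of the optimal cost between arbitrary states is obtained. Optimal and nearly optimal motions between distant states are shown to fold with one frequency and to straighten with another. The limiting ratio of the two frequencies is computed, and it is irrational for all but countably many values of $C_\parallel/C_\perp$. When it is irrational, these motions become quasi-periodic in the limit, and periodic strokes with a bounded number of beats fail to be optimal at second order.

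## 1. Introduction

Since Purcell [11] formulated the Scallop Theorem, swimming at low Reynolds number has been described in terms of strokes, that is, closed loops in the space of shapes. The search for the best way to swim has accordingly been a search for the best loop. Optimal strokes of link swimmers have been computed numerically [2, 12], analysed at small amplitude [1], and obtained from the Pontryagin Maximum Principle, most recently in [3]. The copepod is treated in [4], and a general framework is given in [5]. At large amplitude, the shape of optimal strokes is known mainly through necessary conditions and numerics.

Marchello, Morandotti, Shum and Zoppello [8] introduced a swimmer with only two links. Its hinge can open and close (*flapping*), and the axis of the hinge can turn about the first link (*twisting*). They proved that this swimmer is controllable for almost all parameters when the first link has a torsional drag coefficient $C_\tau>0$, and that it is not when $C_\tau=0$. They also posed the minimal time and minimal power problems, and described the solutions qualitatively.

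The coefficient $C_\tau$ is proportional to the square of the radius of the link. Resistive Force Theory is therefore accurate precisely when this swimmer is close to losing controllability. We ask what its best motions look like in this regime, and whether they repeat a simple stroke. We consider links of equal length $L$, with $0<C_\parallel<C_\perp$ and, as in [8], no restriction on the joint angles.

The answer rests on a point attached to the swimmer, which we call the *pivot*. Flapping leaves it at rest. Twisting moves it perpendicularly to the plane of the links, most effectively at one particular opening angle. Twisting also tilts that plane away from the course, about two axes. One tilt can be removed cheaply when the swimmer is folded, and the other when it is straight. The swimmer thus has two maintenance tasks, each with its own best period.

Let $\mu=C_\tau/(C_\perp L^2)$ be small, and put $\delta=\mu$ for the time problem and $\delta=\sqrt\mu$ for the power problem. Theorem 3.2 shows that the optimal cost between states whose pivots are $X$ link lengths apart is
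$$\frac{X}{F_*}\big(\delta^{-1}+\Lambda\,\delta^{-1/3}\big)+O(1+X),$$
with explicit constants $F_*$ and $\Lambda$. The lower bound covers all motions, with no periodicity or symmetry assumed.

The second term selects the gait. By Theorem 4.1 and Corollary 4.3, in every nearly optimal motion with $X\geq1$ the numbers of folds and of straightenings are in the ratio $\rho+O(\delta^{1/6})$. The number $\rho$ is explicit, and it is irrational for all but countably many drag ratios. When it is irrational, the two tilts equidistribute in a rectangle as $\delta\to0$. Moreover, the number of beats in a nearly optimal periodic stroke must then diverge (Theorem 5.1).

Several ideas are borrowed. The pivot plays the role that the centroid has under isotropic drag, where a swimmer can turn but not translate [7]. The cost of leaving the best angle is estimated as in the Modica–Mortola theory of phase transitions [9]. A sawtooth whose period is fixed by such a cost, with the resulting exponent $2/3$, appears in Müller's work on microstructure [10]. Our lower bound is a calibration by an approximate subsolution of a Hamilton–Jacobi equation, in the spirit of weak KAM theory [6].

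Section 2 reduces the equations of motion, and Section 3 computes the optimal costs. Section 4 describes the optimal motions, and Section 5 draws the consequences for periodic strokes. Section 6 lists some open questions.

## 2. Dynamics of the slender 2-link swimmer

We choose units in which $L=C_\perp=1$, and set $k:=C_\parallel/C_\perp\in(0,1)$ and $\gamma:=\sqrt{1-k}$. A *state* is a point $(\mathbf x,R,\varphi,\vartheta)\in\mathbb R^3\times SO(3)\times\mathbb T^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. The links start from the hinge $\mathbf x$ in the directions
$$\mathbf e_1=R(0,0,1)^\top,\qquad \mathbf e_2=R(\sin\varphi\cos\vartheta,\ \sin\varphi\sin\vartheta,\ \cos\varphi)^\top .$$
The controls $u_1=\dot\varphi$ and $u_2=\dot\vartheta$ are bounded measurable functions. If $\boldsymbol\omega$ is the angular velocity of $R$, the rate of viscous dissipation is
$$\mathcal D=\sum_{j=1}^2\int_0^1\Big(|\dot{\mathbf x}+\sigma\dot{\mathbf e}_j|^2-\gamma^2(\dot{\mathbf x}\cdot\mathbf e_j)^2\Big)\,d\sigma+\mu\,(\boldsymbol\omega\cdot\mathbf e_1)^2 .$$

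The total force and torque of [8, Section 2] are half the gradients of $\mathcal D$ with respect to $\dot{\mathbf x}$ and $\boldsymbol\omega$. Self-propulsion therefore means that $(\dot{\mathbf x},\boldsymbol\omega)$ minimises $\mathcal D$ for the given controls. The minimum $\mathcal P$ is the power supplied at the joint. (The power displayed in Section 5 of the arXiv version of [8] does not include the torsional term of $\mathcal D$. We include it.)

Write $\psi:=\varphi/2$, $c:=\cos\psi$, $s:=\sin\psi$, and introduce the orthonormal frame
$$\mathbf b:=R(s\cos\vartheta,\ s\sin\vartheta,\ c)^\top,\qquad \mathbf m:=R(c\cos\vartheta,\ c\sin\vartheta,\ -s)^\top,\qquad \mathbf n:=\mathbf b\times\mathbf m .$$
Then $\mathbf e_1=c\,\mathbf b-s\,\mathbf m$ and $\mathbf e_2=c\,\mathbf b+s\,\mathbf m$. The swimmer is *folded* at $\psi=0$ and *straight* at $\psi=\pi/2$. Its *pivot* is
$$\mathbf z:=\mathbf x+H(\psi)\,\mathbf b,\qquad H(\psi):=\frac{\operatorname{artanh}(\gamma c)}{2\gamma}=\frac c2+\frac{c^3}2S(c^2),\qquad S(\xi):=\sum_{n\geq0}\frac{\gamma^{2n+2}\xi^n}{2n+3}.$$
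Replacing $\psi$ by $\psi+\pi$ changes the signs of both $H$ and $\mathbf b$, so $\mathbf z$ depends only on the state. Finally, let
$$F(\psi):=3sc\,S(c^2),\qquad g(\psi):=\frac23-\frac{s^2}{2(kc^2+s^2)}\in\Big[\frac16,\frac23\Big],\qquad Q:=2s^2c^2+3\mu(c^4+4s^4).$$

**Proposition 2.1.** *With $\tau:=2\mu s^2c^2u_2/Q$, every motion satisfies*
$$\dot{\mathbf z}=F(\psi)\,\tau\,\mathbf n,\qquad \dot{\mathbf m}=\frac{3\mu c^3}{Q}u_2\,\mathbf n,\qquad \dot{\mathbf b}=\frac{12\mu s^3}{Q}u_2\,\mathbf n,\qquad \mathcal P=g(\psi)\dot\psi^2+\tau u_2. \tag{2.1}$$

*Proof.* The angular velocity of the frame is $\boldsymbol\Omega=\boldsymbol\omega+u_2\mathbf e_1+\dot\psi\,\mathbf n$. Let $(v_b,v_m,v_n)$ and $(\Omega_b,\Omega_m,\Omega_n)$ be the components of $\dot{\mathbf x}$ and $\boldsymbol\Omega$ in the frame. Adding the contributions of the two links gives
$$\begin{aligned}\mathcal D={}&2k(c^2v_b^2+s^2v_m^2)+\mu(c\Omega_b-s\Omega_m-u_2)^2\\&+2\int_0^1\Big[(cv_m+\sigma\Omega_n)^2+(sv_b-\sigma\dot\psi)^2+(v_n-\sigma c\Omega_m)^2+(\sigma s\Omega_b)^2\Big]d\sigma .\end{aligned}$$
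This is strictly convex in the six unknowns, for every $\psi$. At the minimum,
$$v_m=\Omega_n=0,\qquad v_b=\frac{s\dot\psi}{2(kc^2+s^2)}=-H'(\psi)\dot\psi,\qquad v_n=\frac c2\,\Omega_m .$$
The two remaining equations are $\frac23s^2\Omega_b=c\tau$ and $\frac16c^2\Omega_m=-s\tau$, where $\tau=\mu(u_2-c\Omega_b+s\Omega_m)$. They are solved by $\Omega_b=3\mu c^3u_2/Q$, $\Omega_m=-12\mu s^3u_2/Q$, and the stated value of $\tau$.

Substitution in $\mathcal D$ gives $\mathcal P$. The other formulae follow from $\dot{\mathbf m}=\Omega_b\mathbf n$, $\dot{\mathbf b}=-\Omega_m\mathbf n$ and $\dot{\mathbf z}=(c/2-H)\Omega_m\mathbf n$. ∎

The next lemma shows that everything except the position of the pivot can be changed at a cost which stays bounded as $\mu\to0$.

**Lemma 2.2.** *Any two states with the same pivot can be joined by a motion with $|u_1|,|u_2|,\mathcal P\leq1$, in a time bounded by an absolute constant.*

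*Proof.* A state is determined by $\mathbf z$, by $\psi\in[0,\pi)$, and by the pair $\big((\mathbf b|\mathbf m|\mathbf n),\vartheta\big)\in SO(3)\times\mathbb T$. By (2.1), flapping changes only $\psi$. Twisting at $\psi=0$ or $\psi=\pi/2$ uses no power and fixes $\mathbf z$.

These two twists multiply the pair on the right by the circle subgroups generated by $(E_1,1)$ and $(-E_2,1)$, where $E_1,E_2,E_3$ is the standard basis of $\mathfrak{so}(3)$. The bracket of the generators is $(-E_3,0)$, and further brackets give $(E_1,0)$ and $(E_2,0)$. Hence the two circles generate $SO(3)\times\mathbb T$.

The products of at most $n$ factors form a compact set. By Baire's theorem one of these sets has interior points, and finitely many translates of it cover the group. The number of twists required is therefore bounded, independently of $k$ and $\mu$. ∎

## 3. Optimal control problems

### 3.1. Preliminaries

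We treat two classes of *admissible* motions at once:
$$\text{(T)}\quad |u_1|\leq1,\ |u_2|\leq1;\qquad\qquad\text{(P)}\quad\mathcal P\leq1 .$$
In each case, $\mathcal T$ denotes the infimum of the durations of the admissible motions joining two given states.

Case (T) is the minimal time problem of [8] with symmetric bounds on the controls. Case (P) is the power problem, with no bounds imposed on the controls. Indeed, by the Cauchy–Schwarz inequality and reparametrisation, the infimum of $\int_0^{t_f}\mathcal P\,dt$ is $\mathcal T^2/t_f$. If the final shape is left free, as in [8], one minimises over it afterwards.

**Lemma 3.1.** *The function $F$ has a unique maximum point $\psi_*$ in $[0,\pi/2]$. This point is interior and nondegenerate, and it depends analytically on $k\in(0,1)$.*

*Proof.* With $\xi=c^2$ we have $F^2=9\xi(1-\xi)S(\xi)^2$. The derivative in $\xi$ is $9S\,\Pi$, where
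$$\Pi(\xi):=(1-2\xi)S+2\xi(1-\xi)S'=\frac{\gamma^2}3-\sum_{n\geq1}\gamma^{2n}\Big(\frac{2n}{2n+1}-\gamma^2\,\frac{2n+1}{2n+3}\Big)\xi^n. \tag{3.1}$$
Every bracket is positive, so $\Pi'<0$ on $[0,1]$. Since $\Pi(0)>0>\Pi(1)=-S(1)$, there is exactly one zero, and it is simple. ∎

Let $F_*:=F(\psi_*)$ and $f:=F/F_*$ on $[0,\pi/2]$. Define
$$\delta:=\mu,\quad W:=2(1-f)\quad\text{in case (T)};\qquad\quad \delta:=\sqrt\mu,\quad W:=\sqrt{g\,(1-f^2)}\quad\text{in case (P)}.$$
The index $j=1$ will refer to folding and $j=2$ to straightening. Set
$$\psi_1:=\psi,\qquad P_1:=\frac{3c}{2s^2},\qquad D_1:=\int_0^{\psi_*}W\,d\psi,$$
$$\psi_2:=\frac\pi2-\psi,\qquad P_2:=\frac{6s}{c^2},\qquad D_2:=\int_{\psi_*}^{\pi/2}W\,d\psi,$$
and let a star denote evaluation at $\psi_*$. The amplitudes and periods of the optimal gait will be
$$A_j:=(3\delta P_j^*D_j)^{1/3},\qquad T_j:=\frac{2A_j}{\delta P_j^*}=\frac{6D_j}{A_j^2}. \tag{3.2}$$
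The constants announced in the introduction are
$$\Lambda:=\frac12\sum_{j=1}^2(3P_j^*D_j)^{2/3},\qquad \rho:=\frac{T_2}{T_1}=\cot^2\psi_*\,\Big(\frac{D_2}{16D_1}\Big)^{1/3}. \tag{3.3}$$
They depend only on $k$ and on the case considered.

We write $h:=\delta^{1/3}$, so that $A_j\asymp h$, $T_j\asymp h^{-2}$ and $\Lambda h^2=(A_1^2+A_2^2)/2$. From now on $h$ is small. Unless otherwise indicated, $C$ and the constants in $O(\cdot)$ depend only on $k$.

Given a motion and a unit vector $\mathbf d$, and with the convention $\operatorname{sgn}0=1$, put
$$y_1:=\operatorname{sgn}(s)\,\mathbf d\cdot\mathbf m,\qquad y_2:=\operatorname{sgn}(c)\,\mathbf d\cdot\mathbf b,\qquad \zeta:=\mathbf d\cdot\mathbf n,$$
$$a:=|\tau|/\delta,\qquad \beta:=\operatorname{sgn}(s)\operatorname{sgn}(c)\,\tau\zeta/\delta .$$
We call $y_1,y_2$ the *tilts*. Note that $y_1^2+y_2^2+\zeta^2=1$ and $|\beta|=a|\zeta|$.

Having made these definitions, we replace $\psi$ by $\operatorname{dist}(\psi,\pi\mathbb Z)\in[0,\pi/2]$, which is half the angle between the links. This leaves $|\dot\psi|$ unchanged almost everywhere. The tilt $y_j$ is locally Lipschitz on $\{\psi_j>0\}$, and (2.1) gives
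$$\mathbf d\cdot\dot{\mathbf z}=F_*\delta f(\psi)\beta,\qquad\qquad \dot y_j=\delta P_j(\psi)\beta\quad\text{on }\{\psi_j>0\}. \tag{3.4}$$
We define the *loss* $\ell:=1-f\beta$, so that
$$\mathbf d\cdot(\mathbf z_T-\mathbf z_0)=F_*\delta\Big(T-\int_0^T\ell\,dt\Big). \tag{3.5}$$

Since $|\tau|\leq\mu|u_2|$, an admissible motion has $a\leq1$ and $|\dot\psi|\leq1/2$ in case (T), and $g\dot\psi^2+a^2\leq1$ in case (P). In both cases $1-fa\geq W|\dot\psi|$; for (P) this is the Cauchy–Schwarz inequality. Moreover $a-\beta\geq a(1-|\zeta|)\geq a(y_1^2+y_2^2)/2$. Therefore
$$\ell\geq W|\dot\psi|+\tfrac12fa\,(y_1^2+y_2^2). \tag{3.6}$$
From $|\beta|\leq a\leq1$ and Lemma 3.1 we also obtain
$$\ell\leq2,\qquad 1-fa\leq\ell,\qquad 1-\beta\leq2\ell,\qquad (\psi-\psi_*)^2\leq C(1-f)\leq C\ell. \tag{3.7}$$

Finally, let $Y_j:=y_j/A_j$, and let $\hat Y_j$ be its truncation to $[-1,1]$. Let $\chi_j$ be the function of $\psi_j$ which is $0$ below $\psi_j^*/3$, is $1$ above $2\psi_j^*/3$, and is affine in between. By (3.6) and (3.7),
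$$|\dot\chi_j|\leq C\ell,\qquad\qquad \ell\geq1/C\quad\text{on }\{\chi_j<1\}. \tag{3.8}$$

### 3.2. The cost theorem

**Theorem 3.2 (Optimal cost).** *Let $k\in(0,1)$. In each of the cases* (T) *and* (P) *there exist $C,\delta_0>0$ such that, for $0<\delta\leq\delta_0$ and any two states whose pivots are at distance $X$,*
$$\Big|\,\mathcal T-\frac X{F_*}\big(\delta^{-1}+\Lambda\,\delta^{-1/3}\big)\Big|\leq C(1+X).$$

*Proof.* We bound the loss from below, construct a gait that matches the bound, and then adjust the endpoints.

*Step 1.* We claim that, for every admissible motion and every $\mathbf d$,
$$\int_0^T\ell\,dt\geq(\Lambda h^2-Ch^3)T-C+\frac1C\int_0^T(\mathcal R_1+\mathcal R_2)\,dt, \tag{3.9}$$
where
$$\mathcal R_j:=|\dot\chi_j|\,\big(1+\hat Y_j\operatorname{sgn}\dot\chi_j\big)^2+h^2fa\,(Y_j^2-1)_+\ \geq0 .$$

Regard $W$ as a function of $\psi_j$. Let $w_j$ be its integral from $h$ to $\min(\psi_j,\psi_j^*)$, and set $w_j=0$ for $\psi_j\leq h$. Then
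$$0\leq w_j\leq C\psi_j,\qquad |w_j-D_j|\leq C(h+|\psi-\psi_*|),\qquad |\dot w_1|+|\dot w_2|\leq W|\dot\psi| .$$
Our calibration is
$$\Phi_j:=w_j\,G(\hat Y_j),\qquad G(Y):=\tfrac12(3Y-Y^3).$$
It is bounded by $D_j$. It is absolutely continuous in time, because $w_j$ vanishes near $\psi_j=0$. By (3.2) and (3.4),
$$\dot\Phi_j=G(\hat Y_j)\,\dot w_j+\tfrac12A_j^2(1-\hat Y_j^2)\,r_j\beta,\qquad r_j:=\frac{w_jP_j}{D_jP_j^*},$$
with $r_j=0$ where $w_j=0$.

Where $\psi_j\geq\psi_j^*/3$, (3.7) gives $|r_j-1|\leq C(h+\sqrt\ell)$. Elsewhere $\ell\geq1/C$, and $0\leq r_j\leq C/h$ because $P_j\leq C\psi_j^{-2}$. In both regions, therefore, $|r_j-1|\leq C(h+\ell/h)$. Using (3.7) again,
$$fa\,\hat Y_j^2+(1-\hat Y_j^2)\,r_j\beta\geq1-(1-fa)-|1-r_j\beta|\geq1-C(h+\ell/h).$$

Next, $G$ is odd, and $1+G(Y)=\frac12(1+Y)^2(2-Y)\geq\frac12(1+Y)^2$ on $[-1,1]$. Since $W\geq1/C$ where $\chi_j$ varies,
$$|\dot w_j|+G(\hat Y_j)\,\dot w_j\geq C^{-1}|\dot\chi_j|\,\big(1+\hat Y_j\operatorname{sgn}\dot\chi_j\big)^2 .$$
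As $y_j^2=A_j^2\big(\hat Y_j^2+(Y_j^2-1)_+\big)$, the last two inequalities yield
$$|\dot w_j|+\tfrac12fa\,y_j^2+\dot\Phi_j\geq\tfrac12A_j^2-C(h^3+h\ell)+C^{-1}\mathcal R_j .$$
We sum over $j$, use (3.6), integrate, and divide by $1+Ch$. This proves (3.9).

*Step 2.* We construct an admissible motion such that, for every $T>0$,
$$\int_0^T\ell\,dt\leq(\Lambda h^2+Ch^3)T+C. \tag{3.10}$$
Throughout, $\varphi\in[0,\pi]$ and $\tau\geq0$. For $0<\psi<\pi/2$ put $M:=3(c^4+4s^4)/(2s^2c^2)$, so that $u_2=(1+\mu M)\tau/\mu$. Admissibility then reads
$$\text{(T)}\quad|\dot\psi|\leq\tfrac12,\ \ a(1+\mu M)\leq1;\qquad\qquad\text{(P)}\quad g\dot\psi^2+a^2(1+\mu M)\leq1 .$$
On $[h,\pi/2-h]$ we have $\mu M\leq Ch$ in case (T) and $\mu M\leq Ch^4$ in case (P). Hence the following three moves are admissible for a large constant $C_0$.

* **Work.** Keep $\psi=\psi_*$ and $a=1-C_0h^3$.
* **Transit** between $\psi=\psi_*$ and $\psi_j=0$, in either direction. Where $\psi_j<h$, take $u_2=0$ and $|\dot\psi|=1/2$. Where $\psi_j\geq h$, take $a=1-C_0h$ and $|\dot\psi|=1/2$ in case (T), and take $a=(1-h^2)f$ and $g\dot\psi^2=1-fa$ in case (P).
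* **Reset** at $\psi_j=0$. By (2.1), twisting with $|u_2|=1$ rotates $(y_j,\zeta)$ at unit angular speed and fixes the other tilt. Twist the shorter way until $y_j=-A_j$ with $\zeta>0$.

We start at $\psi=\psi_*$ with $y_1=-A_1$, $y_2=-A_2$ and $\zeta>0$. Let $\theta$ be the accumulated working time. Whenever $\theta$ is a positive multiple of $T_j$, we interrupt the work for an *excursion* of type $j$: a transit to $\psi_j=0$, a reset, and a transit back. If both types fall due together, they are performed in succession.

During a transit $|\dot\psi|\geq h/C$, and $|\dot\psi|\geq1/C$ outside a fixed neighbourhood of $\psi_*$. Thus a transit lasts $O(1/h)$, and $\int(P_1+P_2)\,a\,dt=O(1/h)$ over it. By (3.4) it changes each tilt by $O(h^2)$.

Between consecutive resets of $y_j$ there are boundedly many transits, and the working time is $T_j$. Hence $y_1,y_2=O(h)$ and $\zeta=1-O(h^2)$ at all times, and each reset lasts $O(h)$. During work, (3.2) and (3.4) now give
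$$y_j=A_j\big(2\{\theta/T_j\}-1\big)+O(h^2),\qquad \ell=\tfrac12(y_1^2+y_2^2)+O(h^3),$$
where $\{\cdot\}$ is the fractional part. Over a working period $T_j$, the integral of $y_j^2/2$ is $A_j^2T_j/6+O(h)=D_j+O(h)$.

On the part of a transit with $\psi_j\geq h$, our choices give $(1-fa)/|\dot\psi|\leq W+Ch$ in both cases. The rest of the transit lasts $O(h)$. Since $\ell=1-fa+O(h^2)$, the loss over a transit is at most $D_j+O(h)$. The loss over an excursion is therefore at most $2D_j+O(h)$.

Each period of type $j$ thus contributes at most $3D_j+O(h)=\big(\frac12A_j^2+O(h^3)\big)T_j$. The two incomplete periods contribute $O(1)$, and the working time is at most $T$. This proves (3.10).

*Step 3.* If $X=0$, the statement is Lemma 2.2. Otherwise, take $\mathbf d$ along the displacement of the pivot. By (3.5) and (3.9), every admissible motion joining the two states satisfies
$$X\leq F_*\delta\,\big[(1-\Lambda h^2+Ch^3)T+C\big].$$
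Since $h^3=\delta$, this is the lower bound for $\mathcal T$.

Conversely, by (3.5) and (3.10), the motion of Step 2 displaces its pivot by exactly $X$ at some time
$$T\leq\frac{X}{F_*\delta}\,(1+\Lambda h^2+Ch^3)+C .$$
A rigid copy of this motion starts at the prescribed initial pivot and ends at the prescribed final one. Lemma 2.2, applied at both ends, completes it at a bounded cost. ∎

**Remark 3.3.** The gait of Step 2 does not need the links to overlap exactly. For fixed $K$, the fold can stop at $\psi=K\sqrt\mu$, which is less than $h$ for small $\mu$. There (2.1) gives $\dot y_1=\kappa u_2\zeta$ with $\kappa$ bounded below, $\dot y_2=O(\mu^{3/2})u_2$, and $\tau u_2\leq\mu u_2^2$. The reset still lasts $O(h)$, and (3.10) holds with constants depending on $K$. Lemma 2.2, on the other hand, uses the folded state itself.

## 4. The two frequencies

We now show that every efficient motion keeps time as the gait of Step 2 does. Let $N_j$ be the number of passages of $\chi_j$ from $1$ to $0$ during $[0,T]$. We call $N_1$ the number of *folds* and $N_2$ the number of *straightenings*. Define the *clocks*
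$$Z_j:=\chi_j\,e^{i\pi\hat Y_j}-(1-\chi_j).$$
These functions are absolutely continuous, and $|Z_j|\leq1$. The clock $Z_j$ makes one turn as the tilt $y_j$ grows from $-A_j$ to $A_j$, and it rests at $-1$ during a reset of that tilt.

**Theorem 4.1 (Two frequencies).** *Let $k\in(0,1)$ and let $\delta$ be small enough. Suppose that an admissible motion of duration $T$, a unit vector $\mathbf d$ and a number $\epsilon>0$ satisfy*
$$\mathbf d\cdot(\mathbf z_T-\mathbf z_0)\geq F_*\delta T\,\big(1-(\Lambda+\epsilon^2)h^2\big),\qquad h\leq\epsilon^2\leq1,\qquad h^2T\geq\epsilon^{-2}. \tag{4.1}$$
*Then, for $j=1,2$,*
$$\Big|N_j-\frac T{T_j}\Big|\leq C\epsilon\,\frac T{T_j},\qquad\qquad\int_0^T\Big|\dot Z_j-\frac{2\pi i}{T_j}Z_j\Big|\,dt\leq C\epsilon\,\frac T{T_j}. \tag{4.2}$$
*Moreover, $|Y_j|<1$ and $Z_j=e^{i\pi Y_j}$ outside a set of times of measure at most $C\epsilon T$.*

*Proof.* We fix $j$, omit it except in $T_j$, and put $\nu:=T/T_j\asymp h^2T$. All integrals are over $[0,T]$ unless indicated. From (4.1), (3.5), (3.8) and (3.9),
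$$1\leq C\epsilon^2\nu,\qquad\int\ell\leq C\nu,\qquad\int|\dot\chi|\leq C\nu,\qquad\int\mathcal R\leq C\epsilon^2\nu. \tag{4.3}$$
In particular, $\{\chi<1\}$ has measure at most $Ch^2T$. The Cauchy–Schwarz inequality gives
$$\int\big(|\dot\chi|+\hat Y\dot\chi\big)\leq\Big(\int|\dot\chi|\Big)^{1/2}\Big(\int\mathcal R\Big)^{1/2}\leq C\epsilon\nu. \tag{4.4}$$

*Step 1.* Let $\lambda$ be any measurable function with $\mathbf 1_{\{\chi=1\}}\leq\lambda\leq\mathbf 1_{\{\chi>0\}}$. Recall that $\dot Y=(2/T_j)(P/P^*)\beta$. Using (3.7) on $\{\chi=1\}$ and (3.8) elsewhere, we find $|\lambda\dot Y-2/T_j|\leq Ch^2\sqrt\ell$. Hence
$$\int\big|\lambda\dot Y-2/T_j\big|\leq Ch^2\Big(T\int\ell\Big)^{1/2}\leq Ch\nu\leq C\epsilon\nu. \tag{4.5}$$

*Step 2.* We show that $\{|Y|\geq1\}$ has measure at most $C\epsilon T$. Where $fa<1/2$ we have $\ell>1/2$. Where $fa\geq1/2$ and $|Y|>1+\epsilon$ we have $\mathcal R\geq h^2\epsilon$. By (4.3), both sets have measure at most $C\epsilon T$.

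There remains the set $B:=\{1\leq|Y|\leq1+\epsilon\}$. Let $\Gamma(v):=\int_0^v\mathbf 1_{\{1\leq|\xi|\leq1+\epsilon\}}\,d\xi$, so that $|\Gamma|\leq\epsilon$. An integration by parts gives
$$\int_B\chi\dot Y=\int\chi\,\frac d{dt}\Gamma(Y)\leq\epsilon\Big(2+\int|\dot\chi|\Big)\leq C\epsilon\nu .$$
By (4.5) with $\lambda=\chi$, it follows that $2|B|/T_j\leq C\epsilon\nu$, that is, $|B|\leq C\epsilon T$. This proves the last assertion of the theorem. It also allows us to truncate in (4.5):
$$\int\Big|\lambda\,\frac{d\hat Y}{dt}-\frac2{T_j}\Big|\leq C\epsilon\nu. \tag{4.6}$$

*Step 3.* Take $\lambda=\chi$ in (4.6) and integrate by parts. This gives $-\int\hat Y\dot\chi\leq2\nu+C\epsilon\nu$. By (4.4),
$$2N-1\leq\int|\dot\chi|\leq2\nu+C\epsilon\nu .$$

For the opposite bound, let $\lambda$ equal $1$ from each time at which $\chi=1$ until the next time at which $\chi=0$ (or until $T$), and $0$ otherwise. This is the indicator of at most $N+1$ intervals. On each of them $\hat Y$ is absolutely continuous and increases by at most $2$. Hence (4.6) gives $2\nu-C\epsilon\nu\leq2(N+1)$. The first inequality in (4.2) follows.

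Finally,
$$\dot Z-\frac{2\pi i}{T_j}Z=\big(1+e^{i\pi\hat Y}\big)\dot\chi+i\pi e^{i\pi\hat Y}\Big(\chi\frac{d\hat Y}{dt}-\frac2{T_j}\Big)+\frac{2\pi i}{T_j}(1-\chi)\big(1+e^{i\pi\hat Y}\big).$$
Since $|1+e^{i\pi\hat Y}|\leq\pi(1-|\hat Y|)$, the first term is controlled by (4.4). The second is controlled by (4.6), and the third by the measure of $\{\chi<1\}$. ∎

Nothing forces the two periods to be commensurate.

**Proposition 4.2.** *In each of the cases* (T) *and* (P), *$\rho$ is a nonconstant analytic function of $k\in(0,1)$. In particular, it is irrational for all but countably many $k$.*

*Proof.* By Lemma 3.1, $1-f^2=(\psi-\psi_*)^2U(\psi,k)$ with $U$ positive and analytic on $[0,\pi/2]\times(0,1)$. Thus $W$ is analytic on each side of $\psi_*$, up to the endpoints. It follows that $D_1$, $D_2$ and $\rho$ are analytic in $k$.

As $k\to1$, we have $\psi_*\to\pi/4$ and $f\to\sin2\psi$ uniformly. Since $g$ is decreasing, the limit of $D_2/D_1$ is at most $1$. Hence $\lim_{k\to1}\rho\leq16^{-1/3}<0.4$.

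At $\gamma=1$, the brackets in (3.1) equal $\frac{2n-1}{(2n+1)(2n+3)}<\frac1{10}$, so $\Pi(3/4)>\frac13-\frac3{10}>0$. For small $k$ we therefore have $\psi_*<\pi/6$. On $[\pi/4,\pi/2]$, the monotonicity of $S$ gives $f\leq F/F(\pi/4)\leq\sin2\psi$. Consequently
$$\text{(T)}\quad D_1\leq\frac\pi3,\ \ D_2\geq\frac\pi2-1;\qquad\qquad\text{(P)}\quad D_1\leq\frac{\pi}{3\sqrt6},\ \ D_2\geq\frac1{2\sqrt6}.$$
In both cases $D_2/D_1>2/5$. By (3.3), $\rho>3\cdot40^{-1/3}>0.8$ for small $k$, so $\rho$ is not constant. ∎

**Corollary 4.3.** *Fix $k\in(0,1)$ and $K\geq0$. Consider admissible motions of duration $T\leq\mathcal T+KX$ between states whose pivots are at distance $X\geq1$, and let $\mathbf d$ be the direction of the displacement of the pivot. As $\delta\to0$:*

*(i) $N_1/N_2=\rho+O(\delta^{1/6})$, with a constant depending on $k$ and $K$;*

*(ii) if $\rho$ is irrational, the distribution of $(y_1/A_1,\,y_2/A_2)$ under normalised Lebesgue measure on $[0,T]$ converges weakly to the uniform distribution on $[-1,1]^2$.*

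*Proof.* By Theorem 3.2, and since $T\geq X/(F_*\delta)$, condition (4.1) holds with $\epsilon=C_K\delta^{1/6}$. This gives (i).

For $(n_1,n_2)\in\mathbb Z^2\setminus\{0\}$, let $E:=Z_1^{n_1}Z_2^{n_2}$, where negative powers stand for powers of the conjugate. By (4.2),
$$\int_0^T\Big|\dot E-\frac{2\pi i}{T_2}(n_1\rho+n_2)E\Big|\,dt\leq C(|n_1|+|n_2|)\,\epsilon\,\frac T{T_2}.$$
Since $\big|\int_0^T\dot E\,dt\big|\leq2\leq C\epsilon T/T_2$, we obtain
$$\Big|\frac1T\int_0^TE\,dt\Big|\leq C\epsilon\,\frac{|n_1|+|n_2|}{|n_1\rho+n_2|}\longrightarrow0 .$$
Outside a fraction $O(\epsilon)$ of the time, $(Y_1,Y_2)\in(-1,1)^2$ and $E=e^{i\pi(n_1Y_1+n_2Y_2)}$. Weyl's criterion gives (ii). ∎

**Remark 4.4.** The following approximate values are given for illustration only. For the slender-body ratio $k=1/2$, the working angle is $2\psi_*\approx79^\circ$ and $F_*\approx0.30$. Numerical quadrature gives $\Lambda\approx4.0$, $\rho\approx0.66$ in case (T), and $\Lambda\approx2.5$, $\rho\approx0.54$ in case (P).

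## 5. Periodic strokes

A *stroke* is an admissible motion on $[0,\infty)$ whose shape $(\varphi,\vartheta)\in\mathbb T^2$ is periodic. Every period produces the same screw displacement, so the mean speed $V:=\lim_{t\to\infty}|\mathbf x_t-\mathbf x_0|/t$ exists. Since $\mathbf z-\mathbf x$ is bounded, $V$ is also the mean speed of the pivot.

Let $V_{\rm opt}$ be the supremum of $V$ over all strokes. For a given stroke, let the integers $p_1$ and $p_2$ be the numbers of folds and of straightenings in one period.

**Theorem 5.1 (Complexity of efficient strokes).** *Let $k\in(0,1)$. In each of the cases* (T) *and* (P) *the following hold.*

*(i) As $\delta\to0$, $\ V_{\rm opt}=F_*\delta\,\big(1-\Lambda\delta^{2/3}+O(\delta)\big)$.*

*(ii) If $\delta$ and $\eta\geq0$ are small enough, every stroke with $V\geq(1-\eta\,\delta^{2/3})V_{\rm opt}$ has $p_2\geq1$ and*
$$|p_1/p_2-\rho|\leq C\,(\eta+\delta^{1/3})^{1/2}.$$

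*(iii) If $\rho$ is irrational, then for every $n$ there is $\eta_n>0$ such that, for small $\delta$, every stroke with $p_2\leq n$ has $V\leq(1-\eta_n\delta^{2/3})V_{\rm opt}$.*

*(iv) For almost every $k$, every $\alpha<1/12$ and all sufficiently small $\delta$, every stroke with $V\geq(1-\delta)V_{\rm opt}$ has $p_1,p_2\geq\delta^{-\alpha}$.*

*Proof.* (i) The upper bound follows from (3.5) and (3.9). For the lower bound, use Theorem 3.2 to join a state to its translate by a unit vector, and repeat this motion periodically.

(ii) By (i), condition (4.1) holds for all large $T$, with $\epsilon^2=\eta+Ch$ and with $\mathbf d$ along $\mathbf z_T-\mathbf z_0$. If $\Theta$ is the period, then $N_j/T\to p_j/\Theta$. By (4.2), $p_j=(1+O(\epsilon))\,\Theta/T_j$, and the claim follows.

(iii) An irrational number has positive distance from the fractions with denominator at most $n$. It suffices to apply (ii).

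(iv) By the Borel–Cantelli lemma, almost every real $x$ has the following property: for each $m>2$ there is $\kappa>0$ such that $|x-p/q|\geq\kappa q^{-m}$ for all fractions $p/q$. A nonconstant analytic function pulls null sets back to null sets, so $\rho(k)$ has this property for almost every $k$. Taking $\eta=\delta^{1/3}$ in (ii) gives $\kappa p_2^{-m}\leq C\delta^{1/6}$ and $p_1\asymp p_2$. We conclude by choosing $m$ close to $2$. ∎

In case (P), part (i) determines the best Lighthill efficiency $2kV^2/\overline{\mathcal P}$, where $\overline{\mathcal P}$ is the mean power. By reparametrisation, its supremum over all strokes is
$$2kV_{\rm opt}^2=2kF_*^2\,\mu\,\big(1-2\Lambda\mu^{1/3}+O(\mu^{1/2})\big).$$

## 6. Conclusions and outlook

For equal links and small torsional drag, the minimal time and minimal power problems lead to the same kind of motion. The swimmer spends almost all of its time twisting near the angle $2\psi_*$, and it travels perpendicularly to its own plane. It folds and straightens with the two periods (3.2), whose ratio varies analytically with the drag anisotropy. For all but countably many anisotropies, an optimisation restricted to strokes with a bounded number of beats gives the wrong second-order term.

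Our results are asymptotic. They do not decide whether $V_{\rm opt}$ is attained by a periodic stroke at a fixed $\mu>0$, nor whether $\rho$ is irrational at the particular value $k=1/2$.

It would also be interesting to treat links of unequal lengths. The two clocks decouple in (3.6) because the axes of the folded and of the straight swimmer are perpendicular. For unequal links we expect these axes to be oblique. The loss would then contain a product of the two tilts, which may lock the frequencies to rational ratios.
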